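# Monotone Krylov Subspace Approximation of Large Scale Differential Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the symmetric differential Riccati equation $\dot X=AX+XA^T+Q-XSX$ depends monotonically on its initial value and, jointly, on its coefficients. The Krylov subspace method of Koskela and Mena is known to inherit this property when the basis is frozen, but the basis depends on the data. We ask whether some Krylov subspace method is monotone without this condition, and at what cost in accuracy. The Galerkin approximation is not, already for initial values of ranks one and two. We construct methods that are monotone for all nonnegative $X_0,Q,S$, all $A$ and all step sizes. One family is explicit and reaches order $s$ with $s$ block products with $A$, for every $s$, which is the highest order possible in its subspace. A second family is built for a given convex set containing the origin and the field of values of $tA$. For sets in the left half-plane it matches the best worst-case error of all Krylov subspace methods, monotone or not, up to one Krylov step and a polynomial factor. Finally, we show that a monotone rank cut which approximates rank-one matrices must assign full rank to some nearly rank-one matrices.

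## 1. Introduction

Consider the finite horizon linear quadratic regulator problem of minimizing
$$\int_0^t\big(\|C^Tx\|^2+\|u\|^2\big)\,d\tau+\|Z^Tx(t)\|^2\qquad\text{subject to}\quad \dot x=A^Tx+Bu .$$
Here $A\in\mathbb R^{n\times n}$ is large and sparse, $Z\in\mathbb R^{n\times m}$, $C\in\mathbb R^{n\times q}$, and typically $m,q\ll n$. The minimum is $x(0)^TX(t)x(0)$, where $X$ solves the differential Riccati equation (DRE)
$$\dot X=AX+XA^T+Q-XSX,\qquad X(0)=X_0, \tag{1.1}$$
with $X_0=ZZ^T$, $Q=CC^T$ and $S=BB^T$. The exact flow is *monotone*:
$$X_0\le\widetilde X_0,\quad M\le\widetilde M\quad\Longrightarrow\quad X(t)\le\widetilde X(t),\qquad\text{where } M=\begin{bmatrix}Q&A\\A^T&-S\end{bmatrix}. \tag{1.2}$$
Changes of $A$ are an essential part of (1.2). For example, the cost of a fixed feedback $u=-K^Tx$ solves (1.1) with $(Q,A,S)$ replaced by $(Q+KK^T,\,A-KB^T,\,0)$. This adds $\left[\begin{smallmatrix}K\\-B\end{smallmatrix}\right]\left[\begin{smallmatrix}K\\-B\end{smallmatrix}\right]^T$ to $M$. A monotone numerical method therefore never reports that a fixed feedback is cheaper than the optimal one.

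Koskela and Mena [12] project (1.1) onto the block Krylov subspace
$$\mathcal K_k(A,[Z\ C])=\operatorname{span}\{[Z\ C],\,A[Z\ C],\dots,A^{k-1}[Z\ C]\}.$$
They prove that the approximation converges superlinearly in $k$. They also prove that it is monotone, provided that the two problems are projected with the same basis [12, Thm. 3.3], and they point out that a new $X_0$ or $Q$ generally calls for a new basis. This suggests the following question.

*Is there a Krylov subspace method that satisfies (1.2) when each problem uses its own subspace, and how accurate can it be?*

The Galerkin approximation of [12] is not such a method (Theorem 3.1). In fact, for $Q=0$, a monotone method that preserves rank must apply a fixed polynomial in $A$ to generic rank-one data (Theorem 3.2). Our main results show that monotone methods exist and lose very little in the worst case.

* For every $s\ge1$ there is an explicit monotone method of order $s$ in $\mathcal K_{s+1}(A,[Z\ C])$. No method in this subspace has higher order (Theorem 4.1).
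* Let $\Omega\ne\{0\}$ be a compact convex subset of the closed left half-plane that contains $0$ and is symmetric about the real axis. Let $E_k(\Omega)$ be the error of the best uniform approximation of $e^z$ on $\Omega$ by polynomials of degree less than $k$. For $k\ge2$ there is a monotone method $\Psi_t$ in $\mathcal K_k(A,[Z\ C])$ such that
$$\|X(t)-\Psi_t\|\le105\,k\,\rho\,E_{k-1}(\Omega)\,\alpha\,(1+t\|S\|\alpha)$$
whenever the field of values of $tA$ lies in $\Omega$. Here $\rho=\max\{1,\max_\Omega|z|\}$ and $\alpha=\|X_0\|+t\|Q\|$. Every method in this subspace has error at least $E_k(\Omega)/2$ on some such problem with $\alpha=1$ and $S=0$ (Corollary 4.3 and Theorem 4.4). We also treat sets that enter the right half-plane.

The rank cut used between time steps in [12] cannot be made monotone in the same way (Theorem 5.1).

The study of monotone Riccati integrators goes back to Dieci and Eirola [3, 4]. They showed that standard formulas applied directly to (1.1) preserve positivity or monotonicity only up to order one, whereas symplectic Runge–Kutta methods with positive weights, applied to the associated Hamiltonian system, preserve both; see also [5]. The latter methods are implicit and work with $n\times n$ matrices. Among large scale methods, splitting into an affine and a quadratic part [17] is monotone in $X_0$, $Q$ and $S$ when the subflows are exact, but has order two. Its higher order extensions [18] use negative weights. The projection methods [7, 11] are of Galerkin type. We know of no earlier Krylov subspace method that has been shown to satisfy (1.2) without a condition on the basis.

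Our methods discretize a variational problem for $X(t)$ rather than the DRE itself. For Runge–Kutta methods with positive weights this is the classical approach of Hager [8], which Sanz-Serna [16] relates to symplectic integration. In that class, explicit methods have classical order at most four [13]. What is new here is the construction of nilpotent tableaux that pass this barrier for the DRE and that converge like the best polynomials.

Section 2 collects preliminaries. Section 3 shows what monotonicity excludes and then defines the methods. Section 4 contains the error analysis, Section 5 treats the rank cut, and Section 6 concludes. The proof of the main error bound is in the appendix.

**Notation and definitions.** We write $\|\cdot\|$ for Hilbert space norms and the induced operator norms, $\mathrm R(X)$ for the range of $X$, and $\mathcal F(A)$ for the field of values. Nonnegative means symmetric positive semidefinite, and $X\le Y$ means that $Y-X$ is nonnegative. We often use that $0\le X\le Y$ implies $\mathrm R(X)\subset\mathrm R(Y)$. Divided differences are written $f[w,z]=(f(w)-f(z))/(w-z)$.

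## 2. Preliminaries

Throughout, $X_0=ZZ^T$, $Q=CC^T$ and $S$ are nonnegative, so that (1.1) has a nonnegative solution for all $t\ge0$. No rank condition is placed on $S$. Replacing $M$ by $tM$ reduces the final time to $t=1$.

### 2.1. Monotone Krylov subspace methods

A *Krylov subspace method with $k$ blocks* assigns to the data a nonnegative matrix $\Psi_t=\Psi_t(M,X_0)$ with
$$\mathrm R(\Psi_t)\subset\mathcal K_k(A,[Z\ C]).$$
It is *monotone* if (1.2) holds with $\Psi_t$ in place of $X(t)$, for all $t>0$ and all pairs of data. It has *order $s$* if $\|\Psi_t-X(t)\|=O(t^{s+1})$ as $t\to0$ for all data. Several steps of a monotone method again give a monotone map.

The method of [12] takes an orthonormal basis $V_k$ of the Krylov subspace and solves the DRE with data $H_k=V_k^TAV_k$, $V_k^TC$, $V_k^TSV_k$ and $V_k^TZ$. If $Y_k$ is the exact solution of this small equation, we call $X_k(t)=V_kY_k(t)V_k^T$ the *Galerkin approximation*.

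### 2.2. Variational representation of the exact solution

The following representation is classical. It is the variational form of the factorization in [19, proof of Thm. 6].

**Lemma 2.1.** *For $y\in\mathbb R^n$,*
$$y^TX(1)y=\max_{u,\xi}\Big\{2y^Tx(1)-\|\xi\|^2-\int_0^1\big(\|u\|^2+x^TSx\big)\,d\tau\Big\}, \tag{2.1}$$
*where $u\in L^2(0,1)^q$, $\xi\in\mathbb R^m$, $\dot x=Ax+Cu$ and $x(0)=Z\xi$.*

*Proof.* Let $\dot\lambda=-(A^T-SX)\lambda$ with $\lambda(1)=y$. Then
$$\frac{d}{d\tau}\big(2\lambda^Tx-\lambda^TX\lambda\big)=\|u\|^2+x^TSx-\|u-C^T\lambda\|^2-\|S^{1/2}(x-X\lambda)\|^2 .$$
At $\tau=0$ the differentiated quantity equals $\|\xi\|^2-\|\xi-Z^T\lambda(0)\|^2$. Integration shows that the expression in braces is at most $y^TX(1)y$. Equality holds for $u=C^T\lambda$ and $\xi=Z^T\lambda(0)$, since then $x=X\lambda$. ∎

For $Q=0$, maximizing over $\xi$ gives
$$X(t)=e^{tA}Z\Big(I+\int_0^tZ^Te^{\tau A^T}Se^{\tau A}Z\,d\tau\Big)^{-1}Z^Te^{tA^T}. \tag{2.2}$$
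Thus for $Q=0$ both the exact flow and the Galerkin approximation preserve rank.

For lower bounds we use that, for any subspace $\mathcal K$,
$$\mathrm R(Y)\subset\mathcal K\quad\Longrightarrow\quad\|xx^T-Y\|\ge\|x\|\operatorname{dist}(x,\mathcal K). \tag{2.3}$$
This follows by multiplying $xx^T-Y$ on the left by the orthogonal projector onto $\mathcal K^\perp$.

## 3. Monotone Krylov subspace approximation

### 3.1. What monotonicity excludes

The Galerkin approximation fails to be monotone for every $A$ and every starting vector, unless the Krylov subspace is invariant.

**Theorem 3.1.** *Let $Q=0$, $S\ge0$, $\|z\|=1$ and $\dim\mathcal K_{k+1}(A,z)=k+1$. Let $X_k$ and $\widetilde X_k$ be the Galerkin approximations for*
$$X_0=zz^T\qquad\text{and}\qquad\widetilde X_0=X_0+\delta\,(A^kz)(A^kz)^T .$$
*For every $t>0$ outside a discrete set, $X_k(t)\le\widetilde X_k(t)$ fails for all sufficiently small $\delta>0$. If $A$ is symmetric, the exceptional set is empty.*

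*Proof.* For every $\delta>0$ the second problem is projected onto $\mathcal K_{2k}(A,z)$. Let $V$ be the Arnoldi basis of this space started from $z$. Then $H=V^TAV$ is a Hessenberg matrix of size at least $k+1$ with positive subdiagonal. By (2.2), as $\delta\to0$, the matrix $\widetilde X_k(t)$ tends to a positive multiple of $ww^T$, where $w=Ve^{tH}e_1$.

The matrix $X_k(t)$ is nonzero and has its range in $\mathcal K_k(A,z)$. If the inequality held along a sequence $\delta\to0$, we would get $w\in\mathcal K_k(A,z)$, and hence $e_{k+1}^Te^{tH}e_1=0$. This entire function of $t$ has leading term $h_{21}\cdots h_{k+1,k}\,t^k/k!$, so its zeros are isolated. If $A$ is symmetric, $H$ is tridiagonal with positive off-diagonal entries, and all entries of $e^{tH}$ are positive. ∎

The underlying difficulty is that the Arnoldi polynomial adapts to the starting vector.

**Theorem 3.2.** *Fix $A$. Let $\Psi$ be a monotone, rank preserving map on the nonnegative matrices of rank at most two, with $\mathrm R(\Psi(zz^T))\subset\mathcal K_k(A,z)$ for all $z$. Then there is one polynomial $p$ of degree less than $k$ such that*
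$$\mathrm R(\Psi(zz^T))=\operatorname{span}\{p(A)z\}\qquad\text{whenever }\dim\mathcal K_{2k}(A,z)=2k .$$

*Proof.* Write $\mathrm R(\Psi(zz^T))=\operatorname{span}\{p_z(A)z\}$ with $\deg p_z<k$. Call $z$ and $z'$ partners if the $2k$ vectors $A^iz$, $A^iz'$, $0\le i<k$, are linearly independent.

For partners, the rank-two matrix $Y=2(zz^T+z'z'^T)$ dominates $zz^T$, $z'z'^T$ and $(z+z')(z+z')^T$. The plane $\mathrm R(\Psi(Y))$ therefore contains the independent vectors $p_z(A)z$ and $p_{z'}(A)z'$, and also $p_{z+z'}(A)(z+z')$. Comparing coefficients gives $p_{z+z'}=a\,p_z=b\,p_{z'}$ for some scalars $a,b$. Since $p_{z+z'}\ne0$, the polynomials $p_z$ and $p_{z'}$ are proportional.

If $\dim\mathcal K_{2k}(A,z)=2k$, then $A^kz$ is a partner of $z$, so the partners of $z$ form a nonempty Zariski open set. Any two such vectors thus have a common partner. ∎

It is tempting to fix a polynomial $p$ and replace $e^{\tau A}$ by $p(\tau A)$ in the variation-of-constants formula behind (2.1). This gives monotonicity in $X_0$, $Q$ and $S$, but not (1.2). Take $n=t=X_0=1$ and $p(z)=1+z$. The data $(Q,A,S)=(0,-\tfrac12,1)$ give the value $3/19$. The data $(\tfrac14,-1,0)$, which have a larger $M$, give the smaller value $1/12$.

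### 3.2. The method

We keep the form of (2.1) and replace only the operation of integration in time.

Let $\mathcal U$ be a real Hilbert space and $\mathcal W=\mathcal U\oplus\mathbb R$. Let $P$ and $P_0$ be the orthogonal projectors onto the two summands. A *tableau* is a bounded operator $\mathbb T$ on $\mathcal W$ such that $\mathbb TP$ has spectral radius zero. Its *transfer function* is the entire function
$$G(z)=\sum_{j\ge0}z^j(\mathbb TP)^j\,\mathbb T=(I-z\mathbb TP)^{-1}\mathbb T .$$
The resolvent identity gives
$$G[w,z]=G(w)\,P\,G(z). \tag{3.1}$$
The tableau has *length $k$* if $(\mathbb TP)^k\mathbb T=0$, that is, if $G$ is a polynomial of degree less than $k$.

On $\mathcal W\otimes\mathbb R^n$, operators on $\mathcal W$ act on the first factor and matrices on the second. We omit the tensor signs. For $\omega=(\mathbf u,\xi)\in(\mathcal U\otimes\mathbb R^q)\oplus\mathbb R^m$ consider the stage equations
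$$(\mathbf x,x_1)=\mathbb T(\mathbf v,Z\xi),\qquad\mathbf v=A\mathbf x+C\mathbf u . \tag{3.2}$$
Their unique solution is
$$(\mathbf x,x_1)=G(A)N\omega=:(F\omega,L\omega),\qquad N\omega=(C\mathbf u,Z\xi).$$
We define
$$\Psi_1=L\,(I+F^*SF)^{-1}L^*,\qquad\Psi_t(M,X_0)=\Psi_1(tM,X_0). \tag{3.3}$$
Equivalently,
$$y^T\Psi_1y=\max_\omega\big\{2y^Tx_1-\|\omega\|^2-\langle\mathbf x,S\mathbf x\rangle\big\}. \tag{3.4}$$

The *exact tableau* has $\mathcal U=L^2(0,1)$ and
$$\mathbb T_*=\begin{bmatrix}\mathcal V&\mathbf 1\\\mathbf 1^*&1\end{bmatrix},\qquad(\mathcal Vv)(\tau)=\int_0^\tau v(\sigma)\,d\sigma ,$$
where $\mathbf 1$ is the constant function. By Lemma 2.1 it gives $\Psi_t=X(t)$.

A tableau of length $k$ can be evaluated as follows.

> **Algorithm 1.**
> 1. Compute an orthonormal basis $V$ of any subspace containing $\mathcal K_k(A,[Z\ C])$, for instance by the block Arnoldi iteration.
> 2. Form $V^TAV$, $V^TC$, $V^TSV$ and $V^TZ$.
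> 3. Evaluate (3.3) for these small data, obtaining $Y$.
> 4. Return $VYV^T$.

The algorithm differs from that of [12] only in Step 3, where the small DRE is deliberately solved inexactly.

### 3.3. Structure preserving properties

**Theorem 3.3.** *For every tableau, $\Psi_t$ is nonnegative and monotone. If the tableau has length $k$, then $\Psi_t$ is a Krylov subspace method with $k$ blocks, its rank is at most $m+kq$, and Algorithm 1 returns $\Psi_t$ for every admissible choice of $V$.*

*Proof.* Let $t=1$. Nonnegativity is clear from (3.3). For $\mathbf r\in\mathcal U\otimes\mathbb R^n$ we have
$$\inf_{\boldsymbol\lambda}\big\{\langle\boldsymbol\lambda,Q\boldsymbol\lambda\rangle-2\langle\boldsymbol\lambda,\mathbf r\rangle\big\}=-\min\{\|\mathbf u\|^2:C\mathbf u=\mathbf r\},$$
with $\min\emptyset=+\infty$, and similarly for $X_0$ and $Z$. Applying this with $\mathbf r=\mathbf v-A\mathbf x$ turns (3.4) into
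$$y^T\Psi_1y=\sup_{\mathbf v,x_0}\ \inf_{\boldsymbol\lambda,\lambda_0}\Big\{2y^Tx_1-2\langle\boldsymbol\lambda,\mathbf v\rangle-2\lambda_0^Tx_0+\lambda_0^TX_0\lambda_0+\Big\langle\begin{bmatrix}\boldsymbol\lambda\\\mathbf x\end{bmatrix},M\begin{bmatrix}\boldsymbol\lambda\\\mathbf x\end{bmatrix}\Big\rangle\Big\},$$
where $(\mathbf x,x_1)=\mathbb T(\mathbf v,x_0)$. This constraint does not involve the data, and the expression in braces is nondecreasing in $M$ and $X_0$. Hence $\Psi_1$ is monotone.

Let the length be $k$, and let $p=P_0GP_0$, a scalar polynomial of degree less than $k$. Then $\mathrm R(L)\subset p(A)\mathrm R(Z)+\mathcal K_k(A,C)$, which gives the claims on range and rank.

Finally, $A^j[Z\ C]=V(V^TAV)^jV^T[Z\ C]$ for $j<k$. So $F=V\widehat F$ and $L=V\widehat L$, where the hats refer to the small data. Substitution into (3.3) gives $\Psi_1=VYV^T$. ∎

It remains to find accurate tableaux of finite length.

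## 4. A priori error analysis

### 4.1. Explicit methods of optimal order

Let $\mathcal U=\mathbb R^s$ and
$$\mathbb T=\begin{bmatrix}T&e\\e^T&1\end{bmatrix},\qquad T^s=0. \tag{4.1}$$
This tableau has length $s+1$. One step requires $s$ products of $A$ with a block of $m+q$ vectors, the projection of $S$, and a positive definite linear system of size $m+sq$. No linear system with $A$ and no small DRE has to be solved.

**Theorem 4.1.** *For every $s\ge1$ there is a tableau (4.1) for which $\Psi_t$ is a monotone method of order $s$. No Krylov subspace method with $s+1$ blocks has order $s+1$.*

*Proof.* We first show that the method has order $s$ if
$$\langle e,\,w(T,T^T)\,e\rangle=\langle\mathbf 1,\,w(\mathcal V,\mathcal V^*)\,\mathbf 1\rangle \tag{4.2}$$
for all words $w$ in two letters of length at most $s-1$.

Put $K=G(tA)\,(tPQ+P_0X_0)\,G(tA)^*$. By (3.3), $\Psi_t=P_0K(I+tPSK)^{-1}P_0$. For small $t$, expand $G$ and the inverse in Neumann series. The factor acting on $\mathcal W$ in each term has the form
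$$P_0\,\mathbb T_1\,\Pi_1\,\mathbb T_2\,\Pi_2\cdots\mathbb T_l\,P_0,\qquad\mathbb T_i\in\{\mathbb T,\mathbb T^*\},\quad\Pi_i\in\{P,P_0\},$$
and the power of $t$ equals the number of factors $P$. Cut this product at each $P_0$. A piece without $P$ equals $1$. A piece with $j\ge1$ factors $P$ equals $\langle e,we\rangle$ for a word $w$ of length $j-1$. The exact tableau has the same expansion. Hence (4.2) makes $\Psi_t$ and $X(t)$ agree up to and including the terms in $t^s$.

We now construct $T$. Take an $s$-dimensional space with basis $f_0,\dots,f_{s-1}$, and put
$$e=f_0,\qquad Tf_i=f_{i+1}\ \ (i<s-1),\qquad Tf_{s-1}=0 .$$
Only the inner product remains to be chosen. Define a symmetric bilinear form by $b(f_i,f_j)=h_{i+j}$, where $h_l=1/(l+1)!$ for $l<s$ and $h_l=0$ for $l\ge s$. Its matrix is anti-triangular with nonzero anti-diagonal, so $b$ is nondegenerate. Moreover $b(Tu,v)=b(u,Tv)$.

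Let $r=\lceil s/2\rceil$. For $i<r$ identify $f_i$ with the polynomial $\tau^i/i!$, and let $\mathcal P$ be the span of these vectors. Let $J_0$ be the reflection $(J_0g)(\tau)=g(1-\tau)$. The beta integral gives
$$\Big\langle J_0\frac{\tau^i}{i!},\frac{\tau^j}{j!}\Big\rangle_{L^2}=\frac1{(i+j+1)!}. \tag{4.3}$$
Since $2r-2<s$, the form $b$ equals $\langle J_0\,\cdot,\cdot\rangle_{L^2}$ on $\mathcal P$, and is nondegenerate there.

The $b$-orthogonal complement $\mathcal P'$ of $\mathcal P$ therefore has a basis in which $b$ is diagonal with entries $\pm1$. Declare this basis orthonormal, declare $\mathcal P'\perp\mathcal P$, and use the $L^2$ inner product on $\mathcal P$. Then $b=\langle J\,\cdot,\cdot\rangle$ for a symmetric involution $J$ that extends $J_0$. It follows that $T^T=JTJ$, just as $\mathcal V^*=J_0\mathcal VJ_0$.

On polynomials of degree at most $r-2$, the operator $T$ acts as $\mathcal V$, and hence $T^T$ acts as $\mathcal V^*$. So $w(T,T^T)e=w(\mathcal V,\mathcal V^*)\mathbf 1\in\mathcal P$ for words of length at most $r-1$. Splitting a word in two gives (4.2) up to length $2r-2$, which suffices for odd $s$.

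For even $s$ and $i,j<r$ we have $i+j+1<s$. By (4.3),
$$\langle Jf_i,Tf_j\rangle=h_{i+j+1}=\langle J_0f_i,\mathcal Vf_j\rangle_{L^2}.$$
Thus $T$ and $\mathcal V$ have the same compression to $\mathcal P$. Splitting a word around its middle letter gives (4.2) for length $2r-1=s-1$. Monotonicity follows from Theorem 3.3.

For the last claim, take $Q=S=0$ and $X_0=zz^T$ with $A^{s+1}z\notin\mathcal K_{s+1}(A,z)$. The distance from $e^{tA}z$ to this subspace is of exact order $t^{s+1}$, and (2.3) applies. ∎

The use of Legendre-type coordinates for $\mathcal V$ is familiar from the $W$-transformation of Hairer and Wanner [9]. As an example, for $s=6$ one may take $e=e_1$ and the tridiagonal matrix with
$$(T_{jj})=\Big(\tfrac12,\,0,\,0,\,-\tfrac56,\,\tfrac12,\,-\tfrac16\Big),\qquad T_{j+1,j}=-T_{j,j+1}=\sqrt{\beta_j},\qquad(\beta_j)=\Big(\tfrac1{12},\tfrac1{60},\tfrac3{20},\tfrac29,\tfrac5{36}\Big).$$
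Its leading $3\times3$ block is that of $\mathcal V$ in the orthonormal Legendre basis, which gives (4.2). The three-term recursion for determinants gives $\det(I-zT)=1$, so $T^6=0$. There is no conflict with the barrier of [13], because we do not impose the order conditions for general nonlinear equations.

### 4.2. Convergence with respect to the subspace dimension

We now fix $t$ and let $k$ grow. From here on, $\Omega\ne\{0\}$ is a compact convex subset of $\mathbb C$ that contains $0$ and is symmetric about the real axis. We put
$$\gamma=\max_\Omega|e^z|\ge1,\qquad\alpha=\|X_0\|+t\|Q\|.$$
Our main theorem turns any good polynomial approximation of the exponential into a monotone method.

**Theorem 4.2.** *Let $p$ be a real polynomial of degree less than $k$, and suppose that*
$$\varepsilon:=\max_{z\in\Omega}\max\{|p(z)-e^z|,\ |p'(z)-e^z|\}\le\gamma .$$
*There is a tableau of length $k$, depending only on $p$, $k$ and $\Omega$, with $P_0GP_0=p$ and the following property. Whenever $\mathcal F(tA)\subset\Omega$,*
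$$\|X(t)-\Psi_t\|\le105\,k\,\gamma\,\varepsilon\,\alpha\,\big(1+\gamma^2t\|S\|\alpha\big).$$
*The method is monotone for all data, whether or not $\mathcal F(tA)\subset\Omega$.*

The proof is in the appendix, but we give the construction here. For an entire function $f$, define $G_f(z)$ on $\mathcal W_0=L^2(0,1)\oplus\mathbb R$ by
$$G_f(z)(v,\xi)=(x,x(1)),\qquad x(\tau)=f(\tau z)\,\xi+\int_0^\tau f\big((\tau-\sigma)z\big)\,v(\sigma)\,d\sigma . \tag{4.4}$$
Then $G_{\exp}$ is the transfer function of the exact tableau. The polynomial $G_p$ is close to it, but does not satisfy (3.1). We add stages that absorb the defect.

By Auerbach's lemma, the real polynomials of degree less than $k$, with the maximum norm on $\Omega$, have a basis $\phi_1,\dots,\phi_k$ of unit vectors whose coordinate functionals also have norm one. Let $\mathcal J$ be the space of polynomials $j(w)=\sum_i\phi_i(w)j_i$ with $j_i\in\mathcal W_0$, normed by $\|j\|^2=\sum_i\|j_i\|^2$. Take
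$$\mathcal U=L^2(0,1)\oplus\mathcal J,\qquad\text{so that}\qquad\mathcal W=\mathcal W_0\oplus\mathcal J .$$
The projector onto $\mathcal U$ is $\mathbb P=P\oplus I$, where $P$ now denotes the projector of $\mathcal W_0$ onto $L^2(0,1)$.

Let $\eta=\sqrt{12\gamma\varepsilon}$. To $(v,j)\in\mathcal W_0\oplus\mathcal J$ associate the polynomial $y(w)=G_p(w)v+\eta j(w)$, and set
$$\mathbb G(z)(v,j)=\Big(y(z),\ \ \eta^{-1}\big(y[\,\cdot\,,z]-G_p(\cdot)\,P\,y(z)\big)\Big),\qquad\mathbb T=\mathbb G(0). \tag{4.5}$$
The added stages are coupled to the original ones with strength proportional to $\sqrt\varepsilon$, and this coupling enters $\Psi_t$ only quadratically. The idea of making an operator nearly nilpotent by attaching a shift comes from the theory of limits of nilpotent operators [1].

**Remark.** Although $\mathcal U$ is infinite dimensional, Step 3 of Algorithm 1 is still a small problem. The input $\mathbf u$ consists of $k+1$ functions in $L^2(0,1)^q$ and $k$ vectors in $\mathbb R^q$. By (4.4) and (4.5), each $L^2$ component of $\mathbf x$ is a fixed linear combination of these functions, their repeated integrals of order at most $2k$, and the monomials $\tau^i\xi$, $i<2k$. The other outputs depend only on the terminal values of these integrals, on $\xi$ and on the $k$ vectors. Thus (3.4) is a linear quadratic problem with constant coefficients and $O(k^2q+km)$ states, compared with $k(q+m)$ states in [12].

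Let $E_k(\Omega)=\min_{\deg p<k}\max_\Omega|e^z-p(z)|$ and $\rho=\max\{1,\max_\Omega|z|\}$. By the symmetry of $\Omega$, the minimum is attained by a real polynomial.

**Corollary 4.3.** *For every $k\ge2$ there is a monotone Krylov subspace method with $k$ blocks such that, whenever $\mathcal F(tA)\subset\Omega$,*
$$\|X(t)-\Psi_t\|\le105\,k\,\rho\,\gamma\,E_{k-1}(\Omega)\,\alpha\,\big(1+\gamma^2t\|S\|\alpha\big).$$

*Proof.* Let $\pi$ attain $E_{k-1}(\Omega)$ and put $p(z)=1+\int_0^z\pi$. Then $\varepsilon\le\rho E_{k-1}(\Omega)$. If $\varepsilon\le\gamma$, apply Theorem 4.2. Otherwise $\Psi_t=0$ satisfies the bound, because $X(t)$ is dominated by the solution for $S=0$, so that $\|X(t)\|\le\gamma^2\alpha$. ∎

Two standard estimates make the rate explicit.

* If $\Omega$ lies in the disk $|z|\le a$, Taylor's formula gives $E_k(\Omega)\le\gamma a^k/k!$. This is the superlinear rate of [12, Thm. 4.5]. Our prefactor is linear in $\|S\|$, whereas the one there is exponential.
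* If $\Omega=[-a,0]$, then $\gamma=1$ and $E_k(\Omega)\le2\exp(-k^2/(a+k))$. To see this, put $z=-a(1-\cos\vartheta)/2$. Then $e^z=\mathbb E\cos(W\vartheta)$, where $W$ is the difference of two independent Poisson variables of mean $a/4$. Discard the terms with $|W|\ge k$ and use Bernstein's inequality, in the spirit of [15].

For symmetric negative semidefinite $A$, the number of blocks needed therefore grows like $\sqrt{t\|A\|}$ up to logarithms, as it does for the Lanczos approximation of the exponential [10].

### 4.3. A lower bound for all Krylov subspace methods

The next result shows that Corollary 4.3 is nearly optimal, even among methods that are not monotone. Its proof is the usual worst-case argument for normal matrices; compare [6].

**Theorem 4.4.** *For all $k\ge1$ and $t>0$ there are a real normal matrix $A$ with $\mathcal F(tA)\subset\Omega$ and a unit vector $z$ with the following property. For $Q=S=0$ and $X_0=zz^T$, every Krylov subspace method with $k$ blocks satisfies $\|X(t)-\Psi_t\|\ge E_k(\Omega)/2$.*

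*Proof.* We use the characterization of best approximations in [14]. There is a finitely supported probability measure $\nu$ on $\Omega$ such that the optimal error function has modulus $E_k(\Omega)$ on its support and is orthogonal in $L^2(\nu)$ to all polynomials of degree less than $k$. Hence $\|\exp-p\|_{L^2(\nu)}\ge E_k(\Omega)$ for all such polynomials $p$.

Let $\bar\nu$ be the reflection of $\nu$ in the real axis. Choose a real normal matrix $tA$ and a unit vector $z$ with spectral measure $\frac14\nu+\frac14\bar\nu+\frac12\delta_0$, and with no other eigenvalues. Then $\mathcal F(tA)\subset\Omega$. The vector $x=e^{tA}z$ satisfies $\|x\|^2\ge\frac12$ and $\operatorname{dist}(x,\mathcal K_k(A,z))^2\ge\frac12E_k(\Omega)^2$. Now apply (2.3). ∎

## 5. Rank cut

By Theorem 3.3, $l$ steps of a method of length $k$ produce a matrix of rank at most $m+lkq$. In [12, Sect. 6] the growth of the rank is controlled by discarding small eigenvalues after each step. One might hope for a monotone substitute for this operation. The following theorem rules that out, without any continuity assumption.

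**Theorem 5.1.** *Let $\mathcal C$ be a monotone map of the nonnegative $n\times n$ matrices into themselves. Suppose that $\|\mathcal C(zz^T)-zz^T\|\le c<1$ for all unit vectors $z$. Then for every $\delta>0$ there is a unit vector $z$ such that $\mathcal C(zz^T+\delta I)$ has rank $n$.*

*Proof.* Let $0<r<\min\{\delta/2,\,1-c\}$. Cover the unit sphere by finitely many open balls of radius $r$ with centres $z_i$ on the sphere, and let $\chi_i$ be a subordinate continuous partition of unity. The function
$$g(z)=\sum_i\chi_i(z)\,\mathcal C(z_iz_i^T)\,z_i$$
is continuous and satisfies $\|g(z)-z\|\le c+r<1$. So $g/\|g\|$ is homotopic to the identity of the sphere, and is therefore onto.

The vector $g(z)$ lies in the subspace
$$U(z)=\sum_{i:\,\chi_i(z)>0}\mathrm R\big(\mathcal C(z_iz_i^T)\big).$$
There are only finitely many such subspaces, and together they cover the sphere. Hence $U(z)=\mathbb R^n$ for some $z$. If $\chi_i(z)>0$, then $\|z_iz_i^T-zz^T\|\le2r$, so $z_iz_i^T\le zz^T+\delta I$. Monotonicity gives $U(z)\subset\mathrm R(\mathcal C(zz^T+\delta I))$. ∎

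## 6. Conclusions and outlook

A Krylov subspace method can preserve the full comparison principle of the DRE while its subspace follows the data. It has to give up the Galerkin condition. It loses nothing in order, and for dissipative problems it loses at most one Krylov step and a polynomial factor in worst-case accuracy. A rank cut, on the other hand, cannot be made monotone in the sense of Theorem 5.1.

The methods of Theorem 4.2 need an enclosure of the field of values in advance, and they do not adapt to favourable spectra as the Arnoldi process does. Our analysis is in exact arithmetic, and we have not studied conditioning or run numerical experiments. It would be useful to know whether the rate of Corollary 4.3 can be reached with $O(k)$ stages, and to extend the construction to rational Krylov subspaces.

## Appendix A. Auxiliary lemmas and the proof of Theorem 4.2

We use the notation of Section 4.2.

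**Lemma A.1.** *The operator $\mathbb T$ in (4.5) is a tableau of length $k$ with transfer function $\mathbb G$.*

*Proof.* Both components in (4.5) have degree less than $k$ in $z$. The second also has degree less than $k$ in its free variable, so it belongs to $\mathcal J$. Thus $\mathbb G$ is a polynomial of degree less than $k$ whose coefficients are bounded operators on $\mathcal W$.

Fix $(v,j)$ with associated polynomial $y$. The polynomial associated with $(v,j)+z\,\mathbb P\,\mathbb G(z)(v,j)$ is
$$\tilde y(w)=y(w)+zG_p(w)Py(z)+z\big(y[w,z]-G_p(w)Py(z)\big)=y(z)+w\,y[w,z].$$
So $\tilde y(0)=y(z)$ and $\tilde y[w,0]=y[w,z]$. By (4.5) this means
$$\mathbb T\big(I+z\,\mathbb P\,\mathbb G(z)\big)=\mathbb G(z).$$
Comparing powers of $z$ shows that the coefficient of $z^i$ in $\mathbb G$ is $(\mathbb T\mathbb P)^i\mathbb T$. The coefficient of $z^k$ vanishes, which proves the claim. ∎

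Write $\mathbb G$ in blocks according to $\mathcal W=\mathcal W_0\oplus\mathcal J$. Then $\mathbb G_{11}=G_p$, and in particular $P_0\mathbb GP_0=p$. The block $\mathbb G_{22}$ will not need to be estimated.

**Lemma A.2.** *If $\mathcal F(A)\subset\Omega$, then*
$$\|\mathbb G_{11}(A)-G_{\exp}(A)\|\le5\varepsilon,\qquad\|\mathbb G_{12}(A)\|^2\le70k\gamma\varepsilon,\qquad\|\mathbb G_{21}(A)\|^2\le70k\gamma\varepsilon .$$

*Proof.* We use the theorem of Crouzeix and Palencia [2]: for entire $f$,
$$\|f(A)\|\le\kappa\max_{\mathcal F(A)}|f|,\qquad\kappa=1+\sqrt2 .$$
Consider an operator of the form (4.4) with a matrix kernel $\Theta(\tau)$ in place of $f(\tau z)$. The Cauchy–Schwarz inequality gives
$$\|x(\tau)\|^2\le(1+\tau)\max\|\Theta\|^2\,\|(v,\xi)\|^2,$$
so the operator has norm at most $2\max\|\Theta\|$.

Let $f=p-\exp$ and $w\in\Omega$. For nonreal $w$ we work in the complexified spaces. Since $\tau\Omega\subset\Omega$ for $0\le\tau\le1$, and $\|e^{\tau A}\|\le\gamma$, we obtain
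$$\|G_f(A)\|\le2\kappa\varepsilon,\qquad\|G_f(w)\|\le2\varepsilon,\qquad\|G_{\exp}(A)\|\le2\gamma,\qquad\|G_p(w)\|\le4\gamma .$$
The first of these is the first claim. By convexity, $z\mapsto(f(\tau w)-f(\tau z))/(w-z)$ is bounded by $\varepsilon$ on $\Omega$. Hence also $\|G_f[w,A]\|\le2\kappa\varepsilon$.

Next, $\mathbb G_{12}(A)j=\eta\sum_i\phi_i(A)j_i$. Therefore
$$\|\mathbb G_{12}(A)\|^2\le k\kappa^2\eta^2=12\kappa^2k\gamma\varepsilon\le70k\gamma\varepsilon .$$

Finally, write
$$\Delta(w,z):=G_p[w,z]-G_p(w)PG_p(z)=\sum_i\phi_i(w)\Delta_i(z).$$
The components of $\mathbb G_{21}(A)$ are $\eta^{-1}\Delta_i(A)$. Since $G_{\exp}$ satisfies (3.1),
$$\Delta(w,A)=G_f[w,A]-G_f(w)PG_{\exp}(A)-G_p(w)PG_f(A).$$
For $w\in\Omega$ this gives
$$\|\Delta(w,A)\|\le2\kappa\varepsilon+4\gamma\varepsilon+8\kappa\gamma\varepsilon\le12\kappa\gamma\varepsilon .$$
For real unit vectors $a,b$, the function $w\mapsto\langle b,\Delta(w,A)a\rangle$ is a real polynomial of degree less than $k$, with coordinates $\langle b,\Delta_i(A)a\rangle$. The coordinate functionals have norm one, so $\|\Delta_i(A)\|\le12\kappa\gamma\varepsilon$. Consequently
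$$\|\mathbb G_{21}(A)\|^2\le k\,(12\kappa\gamma\varepsilon)^2/\eta^2=12\kappa^2k\gamma\varepsilon\le70k\gamma\varepsilon .\qquad∎$$

**Proof of Theorem 4.2.** Monotonicity follows from Lemma A.1 and Theorem 3.3. For the error bound we may take $t=1$ and $\alpha>0$. Replacing $(X_0,Q,S)$ by $(X_0/\alpha,Q/\alpha,\alpha S)$ divides both $X(1)$ and $\Psi_1$ by $\alpha$. So we may also take $\alpha=1$, and then $\|N\|\le1$ and $\|X(1)\|\le\gamma^2$. Put
$$d_1=5\varepsilon,\qquad d_2^2=70k\gamma\varepsilon,\qquad\theta=1+\gamma^2\|S\| .$$

Fix a unit vector $y\in\mathbb R^n$. Let $\omega_*$ be the maximizer of (3.4) for the exact tableau, with trajectory $\mathbf x_*$. Define
$$\mathbf r=S^{1/2}\mathbf x_*,\qquad g=(-S^{1/2}\mathbf r,\ y)\in\mathcal W_0\otimes\mathbb R^n .$$
The optimality condition gives
$$\omega_*=N^*G_{\exp}(A)^*g,\qquad y^TX(1)y=\|\omega_*\|^2+\|\mathbf r\|^2\le\gamma^2 .$$
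In particular $\|\omega_*\|\le\gamma$ and $\|g\|^2\le\theta$.

For the tableau (4.5), split $\omega=(\omega_1,\omega_2)$ and $\mathbf x=(\mathbf x',\mathbf x'')$, where the second components belong to the added stages. Then
$$(\mathbf x',x_1)=\mathbb G_{11}(A)N\omega_1+\mathbb G_{12}(A)C\omega_2 .$$

*Lower bound.* Insert $\omega=(\omega_*,0)$ into (3.4). By Lemma A.2, the pair $(\mathbf x',x_1)$ differs from its exact counterpart by a vector $D$ with $\|D\|\le d_1\gamma$. Also $\mathbf x''=\mathbb G_{21}(A)N\omega_*$ has norm at most $d_2\gamma$. Expanding the quadratic term gives
$$\begin{aligned}y^T\Psi_1y&\ge y^TX(1)y+2\langle g,D\rangle-\|S^{1/2}PD\|^2-\|S^{1/2}\mathbf x''\|^2\\&\ge y^TX(1)y-\theta\,\big(2\gamma d_1+d_1^2+d_2^2\big).\end{aligned}$$

*Upper bound.* In (3.4), drop the nonpositive term $-\langle\mathbf x'',S\mathbf x''\rangle$ and use
$$-\|S^{1/2}\mathbf x'\|^2\le\|\mathbf r\|^2-2\langle\mathbf r,S^{1/2}\mathbf x'\rangle .$$
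This yields
$$\begin{aligned}y^T\Psi_1y&\le\|\mathbf r\|^2+\max_\omega\big\{2\langle g,(\mathbf x',x_1)\rangle-\|\omega\|^2\big\}\\&=\|\mathbf r\|^2+\|N^*\mathbb G_{11}(A)^*g\|^2+\|C^T\mathbb G_{12}(A)^*g\|^2\\&\le\|\mathbf r\|^2+\big(\|\omega_*\|+d_1\|g\|\big)^2+d_2^2\|g\|^2\\&\le y^TX(1)y+\theta\,\big(2\gamma d_1+d_1^2+d_2^2\big).\end{aligned}$$

Since $\varepsilon\le\gamma$, we have $2\gamma d_1+d_1^2+d_2^2\le(10+25+70k)\gamma\varepsilon\le105k\gamma\varepsilon$. Taking the supremum over $y$ and undoing the scalings proves the theorem. ∎
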